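# VARIANCE ESTIMATION FOR REGRESSION QUANTILES WITH MANY GAUSSIAN COVARIATES AND ARBITRARY ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study standard errors for a regression quantile fitted to $n$ observations on $p$ Gaussian covariates, which have unknown covariance and are independent of the errors. The dimension $p$ is large and $p/n$ is bounded away from one. Classical variance estimators for quantiles owe their accuracy to smoothness of the error density. We show that in this setting no condition on the errors is needed. An explicit statistic, computed from the residuals and dual variables of one fit, estimates the conditional variance relevant to studentization with relative error $O_P(p^{-1/2}\log^4p)$ whenever that variance is nonzero. The bound is uniform over all error vectors, and it yields uniformly valid Wald intervals as $p\to\infty$, however slowly. For independent, identically distributed errors with four moments and a bounded density that stays away from zero near the quantile, the statistic estimates the unconditional variance at the same rate. For neither target can an estimator improve uniformly on $p^{-1/2}$.

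*Key words and phrases:* High-dimensional regression, minimax rate, regression quantile, regression rank score, variance estimation.

## 1. Introduction

Suppose that we observe $(Y_i,w_i,x_i)$, $i=1,\ldots,n$, from the linear model

$$Y_i=w_i'\alpha+x_i'\beta+\varepsilon_i,\qquad w_i\in\mathbb R^q,\quad x_i\in\mathbb R^p. \tag{1.1}$$

Write $W$ and $X$ for the matrices with rows $w_i'$ and $x_i'$. The basic case is that of an intercept, $q=1$ and $w_i=1$. Fix $\tau\in(0,1)$ and put $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$. The regression quantile $(\hat\alpha,\hat\beta)$ of Koenker and Bassett (1978) minimizes the sum of $\rho_\tau$ over the residuals. We seek a standard error for $u'\hat\beta$, where $u\ne0$ is given.

For fixed $p$, an intercept, and independent errors with common density $f$ and $\tau$-th quantile $\xi_\tau$, the classical approximation to the variance is

$$\tau(1-\tau)f(\xi_\tau)^{-2}\,u'(\tilde X'\tilde X)^{-1}u, \tag{1.2}$$

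where $\tilde X$ is the residual matrix from the least squares regression of $X$ on $W$. The factor $f(\xi_\tau)$ makes the problem hard even for a sample quantile. Under a Lipschitz condition of order $\nu\in(1/2,1]$ on $f$, Hall and Martin (1988) find that the bootstrap variance estimator has relative error of order $n^{-1/4}$. Hall *et al.* (1989) reduce this error by smoothing, at the price of further derivatives. Cheung and Lee (2005) obtain order $n^{-\nu/(2\nu+1)}$ under the original Lipschitz condition, by an $m$ out of $n$ bootstrap which needs no simulation. This line of work asks how little must be assumed about the errors if an accurate, directly computable standard error is to exist.

We show that for regression quantiles with many Gaussian covariates nothing need be assumed about them. Our standing assumption, in which $\kappa<1$ is fixed, concerns the design.

**(G)** We have $p\ge2$, $q\ge1$, $p+q\le\kappa n$ and $\operatorname{rank}W=q$. Given $(W,\varepsilon)$, the $x_i$ are independent $N(\Gamma'w_i,\Sigma)$, for unknown $\Gamma$ and unknown positive definite $\Sigma$.

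The joint law of $(W,\varepsilon)$ is otherwise unrestricted. The errors may be dependent, discrete or without moments, and may depend on $W$ in any way. For fixed $q$ our estimator has relative error of order at most $p^{-1/2}\log^4p$, for a conditional variance defined in Section 2. When $p$ is proportional to $n$ this is the parametric rate up to logarithms.

Section 2 reviews what is known about variance estimation with many covariates. Section 3 defines the estimator and states the main theorem. Section 4 treats the unconditional variance and gives lower bounds. Section 5 contains concluding remarks, and the Appendix contains all proofs.

## 2. Variance estimation with many covariates

Let $R=\|\Sigma^{1/2}(\hat\beta-\beta)\|$. Under (G), $\hat\beta$ is almost surely unique (Lemma A.2). As El Karoui *et al.* (2013) observe, rotational invariance makes the direction of $\Sigma^{1/2}(\hat\beta-\beta)$ uniformly distributed. Hence $u'\hat\beta$ has conditional mean $u'\beta$ and conditional variance

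$$v_n\equiv\operatorname{Var}(u'\hat\beta\mid W,\varepsilon,R)=p^{-1}R^2\,u'\Sigma^{-1}u. \tag{2.1}$$

This quantity is finite for all errors, and it is the one needed for studentization. The difficulty lies in estimating $R$.

When $p/n$ has a positive limit, (1.2) is no longer correct. The limit of $R$ for an M-estimator is then described by nonlinear equations involving the whole error distribution: see El Karoui *et al.* (2013), Donoho and Montanari (2016) and Thrampoulidis *et al.* (2018). El Karoui and Purdom (2018) document the failure of the pairs bootstrap, the residual bootstrap and the jackknife in this regime, with least absolute deviations among their examples. Their corrected residual bootstraps require an error variance. Lei *et al.* (2018) single out variance estimation as a hard problem that calls for new methods.

The closest result to ours is due to Bellec and Koriyama (2025), who build on Bellec (2023). They estimate $R^2$ by $p\|\psi\|^2/(\operatorname{tr}\partial\psi/\partial Y)^2$, where $\psi$ is the vector of scores at the fit. They prove consistency when $p/n$ has a limit in $(0,1)$, the loss has a bounded Lipschitz derivative, and the errors have a smooth convolution component. For $\rho_\tau$ the vector $\psi$ is piecewise constant in $Y$, so that the denominator vanishes. Tan and Bellec (2026) estimate risks for nonsmooth losses along the iterates of primal-dual algorithms. Gibbs *et al.* (2025) use the dual variables of quantile regression to correct predictive coverage. We know of no earlier standard error for regression quantiles whose relative accuracy is guaranteed uniformly over error distributions.

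## 3. An estimator based on residuals and dual variables

Let $e_i$ be the residuals of the fit and put $I=[\tau-1,\tau]$. Linear programming supplies a dual vector $\psi\in I^n$ with

$$W'\psi=0,\qquad X'\psi=0,\qquad \psi_i=\tau\ \text{ if }e_i>0,\qquad \psi_i=\tau-1\ \text{ if }e_i<0.$$

The $\psi_i+1-\tau$ are the regression rank scores of Gutenbrunner and Jurečková (1992). If there are several solutions, any measurable choice may be used. Put $T=\{i:\tau-1<\psi_i<\tau\}$ and $a=p^{1/2}/\|\psi\|$.

The estimator is motivated as follows. The theory cited in Section 2 suggests that the numbers $e_i+aR\psi_i$ behave like the errors plus independent $N(0,R^2)$ noise. Their density is therefore analytic, whatever the errors are. Cheung and Lee (2005, Lemma A.1) show that resampling $m$ points acts like a normal kernel of width proportional to $m^{-1/2}$. Here the covariates supply such a kernel themselves.

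Inside the interval $aRI$ these numbers are the dual variables multiplied by $aR$. Outside it they are shifted residuals. The unknown factor $aR$ is thus the one that makes the two pieces of the density meet at the endpoints. We estimate it by comparing boundary density estimates from the two sides.

Define

$$J=1+\left\lfloor\frac{2\log p}{\log(en/p)}\right\rfloor,\qquad k=\left\lceil\frac{p+n^{1/3}}J\right\rceil,\qquad K(t)=\sum_{j=0}^{J-1}(2j+1)P_j(1-2t),$$

where $P_j$ is the Legendre polynomial of degree $j$. Let $h$ be the $k$-th smallest of the nonzero $|e_i|$, and put

$$S_0=\sum_{i\in T}\{K(\tau-\psi_i)+K(\psi_i-\tau+1)\},\qquad S_1=\sum_{0<|e_i|\le h}K(|e_i|/h).$$

Our estimators are

$$\hat R=\frac{hS_0}{aS_1},\qquad \hat\sigma^2=\frac{n-p-q+1}{p}\,\hat R^2\,u'(\tilde X'\tilde X)^{-1}u, \tag{3.1}$$

with $\hat R=0$ if the formula is undefined. Their accuracy is measured by

$$\delta=J^{7/2}(q\log p/p)^{1/2}.$$

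Since $J\le1+2\log p$, we always have $\delta=O(q^{1/2}p^{-1/2}\log^4p)$. If $p\le n^{1-\eta}$ for a fixed $\eta>0$, then $J$ is bounded.

**THEOREM 3.1.** *Assume (G) and let $\gamma>0$. There are constants $c_0,C>0$, depending only on $(\tau,\kappa,\gamma)$, such that if $\delta\le c_0$ then, for every value of $(W,\varepsilon)$,*

$$\mathbb P\left\{R>0,\ \ \left|\frac{\hat R}R-1\right|+\left|\frac{\hat\sigma^2}{v_n}-1\right|>C\delta\ \Bigm|\ W,\varepsilon\right\}\le Cp^{-\gamma}. \tag{3.2}$$

The excluded event $R=0$ is exact recovery of $\beta$, which can occur when many errors coincide. It does no harm to coverage, as the following corollary shows. Here $\Phi$ is the standard normal distribution function, and the studentized ratio is set to zero if $\hat\sigma=0$.

**COROLLARY 3.1.** *Under the conditions of Theorem 3.1, for every $z>0$,*

$$\mathbb P\{|u'(\hat\beta-\beta)|\le z\hat\sigma\}\ge2\Phi(z)-1-C\delta.$$

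*Moreover,*

$$\sup_{z\in\mathbb R}\left|\mathbb P\{u'(\hat\beta-\beta)/\hat\sigma\le z\}-\Phi(z)\right|\le C\delta+\mathbb P(R=0).$$

*The last probability is zero if, given $W$, the errors are independent with continuous distribution functions.*

For fixed $q$, the Wald interval is therefore asymptotically valid, uniformly over all error distributions, along every sequence with $p\to\infty$ and $p+q\le\kappa n$.

When $p^3<en$ we have $K\equiv1$. With an intercept, (3.1) is then essentially (1.2) with $f(\xi_\tau)$ replaced by $k/(2nh)$, a spacing estimate of the kind introduced by Siddiqui (1960). Theorem 3.1 shows that this familiar formula remains accurate when $f(\xi_\tau)$ is zero, infinite or undefined. For larger $p$, the dual variables provide the correction that (1.2) lacks.

## 4. Unconditional variance and optimality

In this section $q=1$, $w_i=1$, and the errors are independent with common distribution $F$. Let $\sigma_n^2=\operatorname{Var}(u'\hat\beta)$, the analogue of the quantity studied by Cheung and Lee (2005). For $M\ge1$, let $\mathcal F(M)$ consist of the distributions having a density $f$ with

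$$f\le M,\qquad f(t)\ge1/M\ \text{ for }|t-\xi_\tau|\le1/M,\qquad\mathbb E(\varepsilon_1-\xi_\tau)^4\le M.$$

The density need not be continuous at any point.

**THEOREM 4.1.** *Assume (G), and let $F\in\mathcal F(M)$ and $\gamma>0$. There are constants $p_0$ and $C$, depending only on $(\tau,\kappa,\gamma,M)$, such that for $p\ge p_0$,*

$$\mathbb P\{|\hat\sigma^2/\sigma_n^2-1|>C\delta\}\le Cp^{-\gamma}.$$

The rates in Theorems 3.1 and 4.1 are best possible apart from logarithms.

**THEOREM 4.2.** *Assume (G), with $\Sigma$ the identity and $\Gamma=0$. There are constants $M_0,p_0,c>0$, depending only on $(\tau,\kappa)$, such that the following hold for $p\ge p_0$ and every estimator $\tilde\sigma^2$.*

*(i) If the errors are standard normal, then $\sup_\beta\mathbb P\{|\tilde\sigma^2/v_n-1|\ge cp^{-1/2}\}\ge1/4$.*

*(ii) If $M\ge M_0$, then $\sup_{F\in\mathcal F(M)}\mathbb P\{|\tilde\sigma^2/\sigma_n^2-1|\ge cp^{-1/2}\}\ge1/4$.*

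Without smoothness, then, the attainable accuracy is set by the dimension and not by the sample size. For a fixed $p\ge p_0$, no estimator of $\sigma_n^2$ is uniformly consistent in ratio over $\mathcal F(M_0)$ as $n\to\infty$. Once $p\to\infty$, the estimator (3.1) is.

## 5. Conclusion

Under a Gaussian design, a large number of covariates replaces the smoothness conditions on which variance estimation for quantiles has depended. One formula, needing no refitting, simulation or user-chosen bandwidth, covers all dimensions from slowly growing to proportional to $n$. In the model with an intercept its rate is minimax up to logarithms.

Normality of the $x_i$ is essential to our proof, and we claim nothing for other designs. The constants are not explicit and we have carried out no simulation study, so the choices of $J$ and $k$ may need adjustment in small samples. The exact power of the logarithm, and the faster rates that smoothness may allow for $\sigma_n^2$ when $p=o(n)$, are not determined here.

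## Appendix

The symbols $c$ and $C$, and the constants implied by $O$ and $\asymp$, depend only on the parameters listed in the theorem being proved. We write $\phi$ and $\phi_n$ for the standard normal densities on $\mathbb R$ and $\mathbb R^n$, and put $s=(p/n)^{1/2}$.

By (G), $X=W\Gamma+X_0\Sigma^{1/2}$, where $X_0$ has independent standard normal entries and is independent of $(W,\varepsilon)$. Reparametrizing leaves $e$, $\psi$ and $R$ unchanged. In studying these we may therefore take $X=X_0$, $\alpha=0$ and $\beta=0$, so that $R=\|\hat\beta\|$.

### A.1 Proof of Theorem 3.1

We need a finite-sample version of the normal approximation that motivated (3.1). The following lemma provides it. It is related to the comparison of Gordon (1988) and to the conic integral geometry of Amelunxen *et al.* (2014). The proof is a Kac–Rice computation, a method applied to empirical risk minimization by Maillard *et al.* (2020) and Asgari *et al.* (2025).

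**LEMMA A.1.** *Let $\ell:\mathbb R^n\to\mathbb R$ be convex, and let $X$ be an $n\times p$ standard normal matrix with $p<n$. Let $\mathcal U$ be the event that exactly one pair $(b,\psi)$ satisfies $-\psi\in\partial\ell(Xb)$ and $X'\psi=0$, and that this pair has $b\neq0$ and $\psi\ne0$. On $\mathcal U$ put*

$$Z=Xb/\|b\|-p^{1/2}\psi/\|\psi\|.$$

*Then $\mathbb P(\mathcal U,\,Z\in\mathcal A)\le Cp^{1/2}\int_{\mathcal A}\phi_n$ for all Borel sets $\mathcal A$, with $C$ absolute.*

PROOF. Suppose first that $\ell$ is smooth and strongly convex. Let $\mathcal O$ be the set of $(r,g)$ with $r>0$, $g\in\mathbb R^n\setminus\{0\}$ and $\nabla\ell(rg)\ne0$. On $\mathcal O$ write $d=\nabla\ell(rg)$ and $D=\nabla^2\ell(rg)$, let $P$ be the orthogonal projection onto $d^\perp$, and put

$$B=P\{D-Dgg'D/(g'Dg)\}P,\qquad\Omega=rB/\|d\|.$$

Both matrices are positive semidefinite. Let $E_j$ denote the $j$-th elementary symmetric function of the eigenvalues of a matrix.

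The function $r\mapsto g'\nabla\ell(rg)$ has derivative $g'Dg>0$. Hence the set $\mathcal G$ of those $g$ for which it has a root $r(g)$ with $(r(g),g)\in\mathcal O$ is open, and $r(g)$ is unique and smooth. On $\mathcal U$, the vector $g=Xb/\|b\|$ lies in $\mathcal G$ and $\|b\|=r(g)$. We claim that its law, restricted to $\mathcal U$, has density

$$c_p\,\phi_n(g)E_{p-1}(\Omega),\qquad c_p=2^{(p+1)/2}\,\Gamma\!\left(\tfrac{p+1}2\right), \tag{A.1}$$

where $\Omega$ is evaluated at $r(g)$.

To see this, let $b_\eta$ solve $X'\nabla\ell(Xb)=\eta\zeta$, where $\zeta$ is an independent standard normal vector. The left side is a diffeomorphism of $\mathbb R^p$, and $b_\eta\to b$ as $\eta\downarrow0$. Let $\chi$ be continuous with compact support in $\mathcal O$. Change variables from $\eta\zeta$ to $b_\eta$, and rotate the latter onto the first coordinate axis. This gives

$$\mathbb E\,\chi\!\left(\|b_\eta\|,\frac{Xb_\eta}{\|b_\eta\|}\right)=\omega_p\iint r^{p-1}\chi(r,g)\,\phi_n(g)\,\eta^{-1}\phi(g'd/\eta)\,Q_\eta(r,g)\,dr\,dg.$$

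Here $\omega_p=2\pi^{p/2}/\Gamma(p/2)$ and

$$Q_\eta=\mathbb E\left[\det(G'DG)\prod_{j=2}^p\eta^{-1}\phi(g_j'd/\eta)\right],\qquad G=(g,g_2,\ldots,g_p),$$

with $g_2,\ldots,g_p$ independent standard normal vectors.

The $g_j'd$ are $N(0,\|d\|^2)$ and independent of the $Pg_j$, and the determinant is a polynomial in them. As $\eta\downarrow0$, each $g_j$ is therefore replaced by $Pg_j$ and contributes a factor $(2\pi\|d\|^2)^{-1/2}$. Taking a Schur complement and applying the Cauchy–Binet formula, we obtain

$$Q_\eta\to(2\pi\|d\|^2)^{-(p-1)/2}\,(g'Dg)\,(p-1)!\,E_{p-1}(B),$$

uniformly on the support of $\chi$. The substitution $r\mapsto g'd$ absorbs the factor $g'Dg$. It shows that the integral over $r$ converges boundedly to evaluation at $r(g)$, or to zero if $g\notin\mathcal G$. Since $\omega_p(2\pi)^{-(p-1)/2}(p-1)!=c_p$, this proves (A.1).

Now $Z=\mathcal T(g)$, where $\mathcal T(g)=g+p^{1/2}\nu(g)$ and $\nu=d/\|d\|$ is orthogonal to $g$. Thus $\phi_n(\mathcal Tg)=e^{-p/2}\phi_n(g)$. Implicit differentiation gives

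$$\nabla r=-\frac{d+rDg}{g'Dg},\qquad \frac{\partial\nu}{\partial g}=\frac{PD\{r\,\mathrm{Id}+g(\nabla r)'\}}{\|d\|}.$$

Using $\det(\mathrm{Id}+PA)=\det(\mathrm{Id}+PAP)$ and $d'P=0$, we find

$$\det\frac{\partial\mathcal T}{\partial g}=\det(\mathrm{Id}+p^{1/2}\Omega)\ge p^{(p-1)/2}E_{p-1}(\Omega).$$

By Stirling's formula, (A.1) is therefore at most $Cp^{1/2}\phi_n(\mathcal Tg)\det(\partial\mathcal T/\partial g)$.

The bound follows by a change of variables once $\mathcal T$ is shown to be injective. Suppose that $\mathcal Tg=\mathcal T\tilde g$, with roots $r,\tilde r$ labelled so that $\ell(\tilde r\tilde g)\le\ell(rg)$. If $\tilde r\tilde g\ne rg$, strict convexity gives $d'(\tilde r\tilde g-rg)<0$, so that $\nu(g)'\tilde g<0$. Then $\nu(g)'\mathcal T\tilde g<p^{1/2}=\nu(g)'\mathcal Tg$, a contradiction. Hence $rg=\tilde r\tilde g$, which gives $\nu(g)=\nu(\tilde g)$ and $g=\tilde g$.

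For general $\ell$, mollify and add a vanishing multiple of $\|\cdot\|^2$. This gives smooth, strongly convex $\ell_j\to\ell$ locally uniformly. On $\mathcal U$ the corresponding minimizers $b_j$ converge to $b$, by convexity and uniqueness. The gradients $\nabla\ell_j(Xb_j)$ are bounded, and each limit point lies in $\partial\ell(Xb)\cap\ker X'=\{-\psi\}$. So $Z_j\to Z$ on $\mathcal U$. Fatou's lemma gives the bound for open $\mathcal A$, and outer regularity extends it to Borel sets. □

**LEMMA A.2.** *For every $(W,\varepsilon)$, almost surely $\hat\beta$ is unique. Almost surely on $\{R>0\}$, the vector $\psi$ is unique and $p\le|T|\le p+q$.*

PROOF. For $S\subset\{1,\ldots,n\}$, let $V_S$ be the space of vectors supported on $S$ and orthogonal to the columns of $W$. Then $|S|-q\le\dim V_S\le|S|$. Only finitely many subspaces occur below, so the almost sure statements hold for all of them simultaneously.

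The vectors orthogonal to $W$ with prescribed values in $\{\tau-1,\tau\}$ outside $T$ span a space of dimension at most $\dim V_T+1$. Almost surely $X'$ is injective on any fixed space of dimension at most $p$. Hence every nonzero dual solution has

$$\dim V_T\ge p. \tag{A.2}$$

Suppose that some solution has $\hat\beta\ne0$, and let $S\supset T$ index its zero residuals. Then $v'X\hat\beta=v'\varepsilon$ for all $v\in V_S$. If $\dim V_S>p$, this Gaussian system almost surely has no nonzero solution. So $\dim V_S\le p$ and $|S|\le p+q<n$, whence $\psi\ne0$. By (A.2), $V_T=V_S$ has dimension $p$, and $X'$ maps it bijectively onto $\mathbb R^p$.

Any other dual solution differs from $\psi$ by an element of $V_S\cap\ker X'=\{0\}$. Any other primal solution has zero residuals on $T$, so its $\beta$-component solves the same nonsingular system as $\hat\beta$. Finally, if no solution has $\hat\beta\ne0$, uniqueness of $\hat\beta$ is trivial. □

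**LEMMA A.3.** *Let $A_i=(\varepsilon_i,w_i,Z_i)\in\mathbb R^{q+2}$, $i\le n$, be independent, with $Z_i$ standard normal. Let $1\le x\le n$ and $y=q\log n+x$. Each of the following holds with probability at least $1-e^{-x}$.*

*(i) For all half-spaces $H$ and $j=0,1$, the sum $\sum_iZ_i^j1_H(A_i)$ is within $C(nqx)^{1/2}$ of its mean.*

*(ii) For all intersections $H$ of two half-spaces, the count $\sum_i1_H(A_i)$ is within $C\{(ym_H)^{1/2}+y\}$ of its mean $m_H$.*

PROOF. Both parts are standard symmetrization arguments (Pollard, 1990). Half-spaces have VC dimension $q+3$. For (i), symmetrization and chaining bound the $L^x$ norm of the largest deviation by $C(qx)^{1/2}$ times the $L^x$ norm of $(\sum_iZ_i^{2j})^{1/2}$. The latter is $O(n^{1/2})$ for $x\le n$. Now apply Markov's inequality.

For (ii), let $n_H$ be the count and $n_H^*$ the count for an independent copy of the sample. The class cuts at most $(2n+1)^{2q+6}$ subsets from $2n$ points. Random interchange of the pairs and Hoeffding's inequality show that, with probability at least $1-e^{-x}/2$,

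$$|n_H-n_H^*|\le C\{y(n_H+n_H^*)\}^{1/2}\quad\text{for all }H.$$

For each fixed $H$, Chebyshev's inequality gives $|n_H^*-m_H|\le(2m_H)^{1/2}$ with probability at least $1/2$. Together the two inequalities imply the stated bound for $n_H$. Conditioning on the first sample and choosing a violating $H$ shows that the bound fails with probability at most $e^{-x}$. □

We now prove the theorem. Fix $(W,\varepsilon)$ and work on $\{R>0\}$. Taking $c_0$ small forces $p$ to be large. By Lemma A.2, $\|\psi\|^2\asymp n$, so that $a\asymp s$, and Lemma A.1 applies to

$$\ell(v)=\min_\alpha\sum_i\rho_\tau(\varepsilon_i-v_i-w_i'\alpha).$$

Put $\mu_i=(\varepsilon_i-w_i'\hat\alpha)/R$ and $t_i=\mu_i-Z_i$, and let $\Pi$ denote projection onto $I$. The definitions of $Z$ and $\psi$ give

$$t_i=e_i/R+a\psi_i,\qquad\psi_i=\Pi(t_i/a),\qquad Z'\psi=-p/a. \tag{A.3}$$

Take $x=(\gamma+1)\log p$. By Lemma A.1, the conclusions of Lemma A.3 hold for our vector $Z$ outside an event of probability $Cp^{-\gamma}$, with the means computed for a standard normal vector. We discard that event. The conclusions are uniform over half-spaces, so they apply at the random values $\hat\alpha$, $R$ and $a$. In particular, the number of $t_i$ in any interval is compared with the integral over that interval of

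$$N(t)=\sum_i\phi(t-\mu_i).$$

*Step 1: the mass of $N$ on $aI$.* We have

$$\Pi(t/a)=\tau-1+\int_I1\{t>av\}\,dv,\qquad \mathbb E\,\zeta\,\Pi\!\left(\frac{\mu-\zeta}a\right)=-\frac1a\int_{aI}\phi(t-\mu)\,dt \tag{A.4}$$

for standard normal $\zeta$, the second identity by integration by parts. Lemma A.3(i) and the last equation in (A.3) yield

$$\int_{aI}N=p+O\{(pq\log p)^{1/2}\}. \tag{A.5}$$

Hence $N(t_0)\asymp(np)^{1/2}$ at some $t_0\in aI$.

*Step 2: regularity of $N$.* Put $\Lambda(t)=[2\log\{n/N(t)\}]^{1/2}$, which exceeds 1. Under the weights $\phi(t-\mu_i)/N(t)$, the mean of $\exp\{(t-\mu_i)^2/2\}$ is at most $n/N(t)$. Jensen's inequality therefore gives $|N'|\le\Lambda N$, and so $|\Lambda'|\le1$.

Let $L=\{\log(en/p)\}^{1/2}$, and let $\mathcal I$ be the interval $aI$ extended by $1/L$ at each end. Since $\Lambda(t_0)\le CL$ and $aL\le C$,

$$\Lambda\le CL\quad\text{and}\quad N\asymp(np)^{1/2}\quad\text{on }\mathcal I. \tag{A.6}$$

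For real $t,v,v_1$ we have

$$|N(t+v+\mathrm iv_1)|\le e^{v_1^2/2}N(t+v)\le N(t)\exp\{|v|\Lambda(t)+v_1^2/2\}.$$

Cauchy's estimate on the circle of radius $J^{1/2}/\Lambda(t)$ then shows that

$$|N^{(J)}(t)|/J!\le C(np)^{1/2}(CL/J^{1/2})^J,\qquad t\in\mathcal I.$$

Put $l_0=s+n^{-1/6}p^{-1/2}$. The definition of $J$ implies $\{p/(en)\}^{1/4}\le p^{-1/(2J)}$, so that

$$l_0L\le Cp^{-1/(2J)}. \tag{A.7}$$

Also $(C/J^{1/2})^J$ is bounded in $J$. Consequently, on any subinterval of $\mathcal I$ of length $O(l_0)$, the function $N$ is within $O(n^{1/2})$ of its Taylor polynomial of degree $J-1$ at either endpoint.

*Step 3: kernel sums.* By orthogonality of the Legendre polynomials, $\int_0^1KQ=Q(0)$ for every polynomial $Q$ of degree less than $J$, and $\int_0^1K^2=J^2$. Since $|K|\le J^2$ and $K$ has at most $J$ monotone pieces, its total variation on $[0,1]$ is at most $2J^3$.

Let $t_*$ be an endpoint of $aI$. Let $l$ satisfy $|l|=O(l_0)$, $t_*+l\in\mathcal I$ and $m\equiv|l|(np)^{1/2}\ge y$. We claim that

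$$\sum_{0<(t_i-t_*)/l<1}K\!\left(\frac{t_i-t_*}l\right)=|l|N(t_*)\left[1+O\{J^3(y/m)^{1/2}+Jp^{-1/2}\}\right]. \tag{A.8}$$

Indeed, integration by parts and Lemma A.3(ii) replace the sum by $|l|\int_0^1K(v)N(t_*+lv)\,dv$, with error $O\{J^3(ym)^{1/2}\}$. By Step 2, the integral equals $N(t_*)+O(Jn^{1/2})$. Now use (A.6). The same argument applies if the upper inequality in the range of summation is weak.

*Step 4: the dual variables.* Put $N_*=N(a\tau)+N(a\tau-a)$. If $J\ge2$, then $n\le p^3$ and $y=O(q\log p)$. Apply (A.8) with $(t_*,l)=(a\tau,-a)$ and $(a\tau-a,a)$, for which $m\asymp p$. By (A.3),

$$S_0=aN_*\{1+O(\delta)\}. \tag{A.9}$$

If $J=1$, then $S_0=2|T|=2p+O(q)$, and Step 2 gives $2\int_{aI}N=aN_*+O(p^{1/2})$. In this case (A.9) follows from (A.5).

*Step 5: the residuals.* Put $l_1=k(np)^{-1/2}\asymp l_0/J$. By (A.7),

$$l_1L\le CJ^{-1}p^{-1/(2J)}\le C/\log p.$$

Since $\log n\le3\log(p+n^{1/3})$ and $t^{-1}\log t$ decreases for $t\ge3$,

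$$y/k\le CJq\log p/p=C\delta^2J^{-6}.$$

By (A.3), $0<|e_i|\le lR$ exactly when $t_i$ lies outside $aI$ and within distance $l$ of it. For $l$ a constant multiple of $l_1$, (A.6) and Lemma A.3(ii) show that the number of such $i$ is of exact order $l(np)^{1/2}$, provided $c_0$ is small. Taking a small and a large multiple gives $h/R\asymp l_1$.

We may therefore apply (A.8) with $(t_*,l)=(a\tau,h/R)$ and $(a\tau-a,-h/R)$, for which $m\asymp k$. The result is

$$S_1=(h/R)N_*\{1+O(\delta)\}. \tag{A.10}$$

Dividing (A.9) by (A.10) proves $\hat R/R=1+O(\delta)$.

Finally, in the original coordinates $\tilde X'\tilde X$ is Wishart with scale $\Sigma$ and $n-q$ degrees of freedom. So $u'\Sigma^{-1}u/u'(\tilde X'\tilde X)^{-1}u$ is $\chi^2_{n-p-q+1}$. With probability at least $1-Cp^{-\gamma}$, its ratio to its mean is $1+O\{(\log p/n)^{1/2}\}$. Comparing (2.1) with (3.1) completes the proof. □

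### A.2 Proof of Corollary 3.1

On $\{R>0\}$ we may write $u'(\hat\beta-\beta)/v_n^{1/2}=p^{1/2}\zeta_1/\|\zeta\|$, where $\zeta$ is standard normal in $\mathbb R^p$ and independent of $R$. Use a chi-squared tail bound and Theorem 3.1 with $\gamma=1$. They show that the studentized statistic equals $\zeta_1\{1+O(\delta)\}$ on $\{R>0\}$, outside an event of probability $C/p$. Both inequalities follow, since $\sup_z|z\phi(z)|<\infty$ and the interval always covers when $R=0$.

If $R=0$, then $\varepsilon$ is orthogonal to $V_T$. This space is nonzero, by (A.2) if $\psi\neq0$ and because $n>q$ if $\psi=0$. Independent continuous errors are almost surely orthogonal to none of the finitely many nonzero spaces $V_S$. □

### A.3 Proof of Theorem 4.1

We may take $\xi_\tau=0$, and $R>0$ almost surely. By (2.1), $\sigma_n^2/v_n=\mathbb ER^2/R^2$. In view of Theorem 3.1, it suffices to show that $R^2$ concentrates about its mean.

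Let $\varepsilon\sim F$ and $\zeta\sim N(0,1)$ be independent. For nonrandom $\alpha\in\mathbb R$ and $r,a>0$, put $\mu=(\varepsilon-\alpha)/r$, $t=\mu-\zeta$, $\Psi=\Pi(t/a)$, and

$$U_1=\mathbb E\Psi,\qquad U_2=\mathbb E\zeta\Psi+a\mathbb E\Psi^2,\qquad U_3=a^2\mathbb E\Psi^2-s^2.$$

The sample versions of these vanish at $(\hat\alpha,R,p^{1/2}/\|\psi\|)$, by (A.3) and $W'\psi=0$. For $1\le x\le n$ put $\eta=(x/n)^{1/2}$, and define the nonrandom set

$$\Theta_x=\{(\alpha,r,a):\ cs\le a\le Cs,\ \ |U_1|+|U_2|\le C\eta,\ \ |U_3|\le Cs^2\eta\}.$$

Let $\mathcal E_x$ be the event that the fitted triple lies in $\Theta_x$. Both $\Psi$ and $\Psi^2$ are, up to constants, integrals of indicators of half-spaces, as in (A.4). Lemma A.1, integrated over the errors, and Lemma A.3(i) therefore give

$$\mathbb P(\mathcal E_x^c)\le Cp^{1/2}e^{-x}. \tag{A.11}$$

Let $g_a(z)=\int_I\phi(z-av)\,dv$. Uniformly for bounded $a$, this probability density has Gaussian tails and is bounded below on bounded sets. By (A.4),

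$$U_1=\tau-\int F(\alpha+rz)g_a(z)\,dz,$$

and on $\Theta_x$,

$$\mathbb Eg_a(\mu)=r\int f(\alpha+rz)g_a(z)\,dz=s^2/a+O(\eta). \tag{A.12}$$

*Step 1: location of $\Theta_x$.* Write $\bar r=\min(r,1)$. The function $F(rz)-\tau$ is nonnegative for $z\ge0$, at least $c\bar r$ for $z\ge1$, and at least $-M\bar r(1+|z|)$ for $z<0$. Symmetric bounds hold with the signs reversed. For a large constant $C_1$ it follows that

$$|\alpha|>C_1r\quad\text{implies}\quad|U_1|\ge c\bar r. \tag{A.13}$$

If instead $|\alpha|\le C_1r$, then $\mathbb Eg_a(\mu)\ge c\,\mathbb P(|\varepsilon|\le r)\ge c\bar r$. In either case, by (A.12) or (A.13), $\bar r\le C(s+\eta)$ on $\Theta_x$.

Suppose that $r>1$ and $\eta\le\eta_0$, a small constant. Then $|\alpha|\le C_1r$ by (A.13). The product $(t-a\Psi)\Psi=\rho_\tau(t-a\Psi)$ is at least a constant times the distance from $t$ to $aI$. Since $t$ is normal with unit variance given $\mu$,

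$$c\le\mathbb E(t-a\Psi)\Psi=r^{-1}\mathbb E\varepsilon\Psi-(\alpha/r)U_1-U_2\le C/r+C\eta.$$

So $r\le C$. We have shown that

$$r\le C(s+\eta)\quad\text{on }\Theta_x,\qquad1\le x\le x_1\equiv\eta_0^2n. \tag{A.14}$$

Now take $x=x_0\equiv(\gamma+2)\log p$, so that $\eta/s$ is small for large $p$. By (A.12) and $f\le M$, we have $r\ge cs$. Then (A.13) and (A.14) place $\Theta_{x_0}$ in a box

$$|\alpha|\le Cs,\qquad cs\le r\le Cs,\qquad cs\le a\le Cs. \tag{A.15}$$

*Step 2: diameter of $\Theta_{x_0}$.* Put $b=1/a$ and

$$G(\alpha,r,b)=r\,\mathbb E\max_{v\in I}(vt-av^2/2)-s^2rb/2.$$

This is a form of the scalar saddle function of Thrampoulidis *et al.* (2018). Averaging over $\zeta$ makes it twice continuously differentiable, with

$$G_\alpha=-U_1,\qquad G_r=-U_2+U_3/(2a),\qquad G_b=rU_3/2.$$

Its Hessian in $(\alpha,r)$, evaluated as a quadratic form at a unit vector $(v_1,v_2)$, is

$$\int f(\alpha+rz)g_a(z)(v_1+v_2z)^2\,dz.$$

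On the box (A.15) this is at least $c$, because $f(\alpha+rz)g_a(z)\ge c$ on an interval of fixed length about the bounded point $-\alpha/r$. Also

$$G_{bb}=-ra^3\,\mathbb E(\Psi^2;\,t\notin aI)\le-cs^4.$$

Integrate the derivative of the field $(G_\alpha,G_r,-G_b)$ along the segment, in coordinates $(\alpha,r,b)$, that joins two points of $\Theta_{x_0}$. Take the inner product with their difference. The mixed derivatives involving $b$ cancel, leaving

$$c\{(\Delta\alpha)^2+(\Delta r)^2+s^4(\Delta b)^2\}\le C\eta\{|\Delta\alpha|+|\Delta r|+s^3|\Delta b|\}.$$

Thus $|\Delta r|\le C\eta$. There is therefore a nonrandom $r_0\asymp s$ such that

$$R/r_0=1+O\{(\log p/p)^{1/2}\}\quad\text{on }\mathcal E_{x_0}. \tag{A.16}$$

*Step 3: moments.* Optimality of the fit gives $\sum|e_i|\le C\sum|\varepsilon_i|$, and hence $\|\tilde X\hat\beta\|\le C\sum|\varepsilon_i|$. It follows that

$$R^2\le C\Big(\sum|\varepsilon_i|\Big)^2\operatorname{tr}(\tilde X'\tilde X)^{-1}.$$

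The diagonal entries of this inverse are reciprocals of $\chi^2_{n-p}$ variables, independent of the errors. So $\mathbb ER^4\le Cn^4$. By Hölder's inequality and (A.11), $\mathbb E(R^3;\mathcal E_{x_1}^c)$ is exponentially small in $n$.

By (A.11) and (A.14), the variable $R1_{\mathcal E_{x_1}}$ exceeds $C\{s+(x/n)^{1/2}\}$ with probability at most $Cp^{1/2}e^{-x}$, for every $x\ge1$. Integrating over $x\ge p$ gives $\mathbb ER^3\le Cs^3$. A second application of Hölder's inequality yields $\mathbb E(R^2;\mathcal E_{x_0}^c)\le Cs^2p^{-1/2}$. Hence

$$\mathbb ER^2=r_0^2\,[1+O\{(\log p/p)^{1/2}\}]. \tag{A.17}$$

The theorem follows from (A.11), (A.16), (A.17) and Theorem 3.1. □

### A.4 Proof of Theorem 4.2

(i) Take $\alpha=0$ and give $\beta$ a standard normal prior. Its posterior is normal with covariance $(X'X+\mathrm{Id})^{-1}$. Except on an event of exponentially small probability, all eigenvalues of this matrix are at least $1/(10n)$. The posterior characteristic function of $R^2=\|\hat\beta-\beta\|^2$ then has modulus at most $(1+ct^2/n^2)^{-p/4}$. So the posterior density of $R^2$ is at most $Cnp^{-1/2}$.

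By (A.16), $R^2\le Cp/n$ with probability at least $1-C/p$. On this event, $|\tilde\sigma^2/v_n-1|<c_1p^{-1/2}$ places $R^2$ within $Cc_1p^{1/2}/n$ of a function of the data. The probability of such accuracy is therefore at most $Cc_1+C/p$. This is below $3/4$ for small $c_1$ and large $p$.

(ii) We first find a short path of distributions along which $\sigma_n^2$ at least doubles. Let $\lambda=\min(\tau,1-\tau)/4$. For $|\theta|\le\lambda/2$, let $f_\theta$ take the values

$$\tau-\lambda-\theta,\qquad\lambda,\qquad2\lambda,\qquad1-\tau-2\lambda+\theta$$

on $[-2,-1)$, $[-1,0)$, $[0,1)$ and $[1,2]$ respectively. Choose $M_0$ so that $\mathcal F(M_0)$ contains these distributions and the laws $N(0,\theta^2)$, $1\le\theta\le2$.

Let $A$ be a large constant, and suppose first that $As\le\lambda/2$. For $\theta=\pm As$, the $\tau$-th quantile is at distance at least $As$ from every jump of $f_\theta$. The density there is $2\lambda$ for the upper sign and $\lambda$ for the lower.

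Summing $(\tau-\psi_i)(\psi_i-\tau+1)$, which vanishes outside $T$, and using $\sum\psi_i=0$ gives $\|\psi\|^2=n\tau(1-\tau)+O(p)$. Thus (A.12) and (A.15) imply that on $\mathcal E_{x_0}$,

$$R=\frac{s\{\tau(1-\tau)\}^{1/2}}{f_\theta(\xi_\tau)}\{1+o(1)\},$$

where the remainder tends to zero as $A$ and $p$ increase, uniformly in $n$ subject to $As\le\lambda/2$. By (A.16) and (A.17), we can fix $A$ and $p_0$ so that the values of $\sigma_n^2$ at $\theta=\pm As$ differ by a factor of at least 2.

If $As>\lambda/2$, use instead the path $N(0,\theta^2)$, $1\le\theta\le2$. By scale equivariance, $\sigma_n^2$ changes along it by a factor of 4.

In both cases $\theta$ ranges over an interval of length $O(s)$, and the Kullback–Leibler divergence between two members is $O\{(\theta-\theta')^2\}$. By Pinsker's inequality, the interval can be cut into $m\le Cp^{1/2}$ steps such that neighbouring laws of the whole sample are within total variation distance $1/2$. Across some step, $\log\sigma_n^2$ changes by at least $\Delta=(\log2)/m$. The intervals $\sigma_n^2(1\pm\Delta/4)$ at the two ends of this step are disjoint. Any estimator therefore misses the correct interval with probability at least $1/4$ under one of the two laws. □
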